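# Do we need independent samples to estimate a product of densities?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Comte and Duval estimate the product $fg$ of two densities from two independent $n$-samples. We study this problem when each sample is i.i.d. but their joint law is arbitrary and unknown. The densities are bounded and supported in $[0,1]$, the product has Hölder regularity $s>0$, the factor $f$ has bounded $1/\alpha$-variation for some $\alpha\in(0,1]$, and $g$ has no regularity. For balls of large enough radius, we prove that the minimax integrated squared risk has exact order
$$n^{-2s/(2s+1)}+n^{-2\alpha}(\log n)^{6\alpha-4}.$$
The usual rate is therefore attainable if and only if $\alpha\ge s/(2s+1)$. Under this condition, a data-driven estimator reaches it for $s$ up to any prescribed order, by estimating $1/g$ from sample spacings. Below the threshold, the lower bound comes from a coupling under which the two samples avoid each other, and the matching upper bound from polynomial extrapolation at many scales.

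**Keywords.** Coupling. Density estimation. Minimax lower bound. Moment matching. Overfitting. Spacings.

**AMS Classification.** 62G05, 62G07, 62C20.

## 1 Introduction

We observe $X_1,\dots,X_n$, i.i.d. with density $f$, and $Y_1,\dots,Y_n$, i.i.d. with density $g$, and we wish to estimate $p=fg$. Nothing is assumed about the relation between the two samples. They may share unidentified individuals, or come from simulations driven by the same random numbers. We denote by $\Pi_n(f,g)$ the set of all joint laws of two such samples, and we look for risk bounds that hold uniformly over this set.

The problem was introduced, for independent samples, by Comte and Duval (2022). Their kernel estimator is
$$\frac1n\sum_{i=1}^n\widetilde f_{h_o}(Y_i)\,\mathsf K_h(Y_i-x),\tag{1}$$
where $\widetilde f_{h_o}$ is a kernel estimator of $f$ with a very small bandwidth $h_o$. If $f$ has regularity $\alpha$ and $fg$ has regularity $s$, their Proposition 3.1 with $h_o=1/n$ gives a risk of order at most
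$$n^{-2s/(2s+1)}+n^{-2\alpha}.\tag{2}$$
The usual rate follows when $\alpha\ge s/(2s+1)$. Their lower bound accounts for the first term only. In their conclusion they anticipate extensions to dependent data, as long as the two sequences are independent of each other.

That condition is essential for (1). If $Y_i=X_i$, the diagonal terms add $\mathsf K(0)/(nh_o)$ times an estimator of $g$, which does not vanish when $h_o=1/n$ and $\mathsf K(0)\neq0$. More generally, (1) counts near-coincidences between the samples, and a coupling can create or remove them. Multiplying two ordinary density estimators avoids this difficulty, but requires $g$ to be estimable.

We first show that, for bounded densities on $[0,1]$, the bound (2) does not need independence. The idea is to read the product as a quotient,
$$fg=\frac{f}{1/g},$$
and to overfit the denominator: $n$ times the distance from $y$ to the preceding $Y_i$ is a very noisy estimator of $1/g(y)$. The numerator and the denominator can then be averaged separately, so the joint law plays no role.

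We then determine how far (2) can be improved over $\Pi_n(f,g)$. When the regularity of $f$ is measured by its $1/\alpha$-variation and $\alpha<s/(2s+1)$, the second term can be divided by $(\log n)^{4-6\alpha}$ and by no more. The condition $\alpha\ge s/(2s+1)$ thus becomes necessary for the usual rate, and it marks exactly the range in which independence has no effect on the minimax rate.

Smooth targets with rough nuisance functions have been studied under independent sampling, for instance by Kennedy *et al.* (2024). Samples with a hidden pairing appear in Bi *et al.* (2026), who estimate the joint law, and in the preprint [13], which tests equality of the marginals. We know of no earlier result on $fg$ under unknown coupling.

Several of our tools are borrowed. Sums of squared spacings go back to Greenwood (1946), see also Pyke (1965). Our selection rule is of the type of Goldenshluger and Lepski (2011). The pairing of moment matching with unbiased estimation of polynomials comes from Lepski *et al.* (1999) and Cai and Low (2011). The Poisson versions closest to ours are those of Wu and Yang (2019) for the support size and of Han *et al.* (2020) for the entropy.

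Section 2 presents the spacings estimator and its oracle inequality. Section 3 gives the minimax rate, with the lower bound and the estimator that matches it. Section 4 discusses the scope of the results. The proofs are in sections 5 and 6, and auxiliary lemmas are in the Appendix.

## 2 Spacings method

### 2.1 Estimator and first risk bound

We write $\|\cdot\|$ for the $\mathbb L^2(\mathbb R)$-norm and $\|\cdot\|_B$ for the essential supremum norm on $B$. We use two assumptions.

**[A1]** The densities $f$ and $g$ vanish outside $[0,1]$ and are bounded by a known constant $M\ge1$.

**[A2]** For some $\alpha\in(0,1/2)$ and $D>0$, we have $\|f(\cdot+t)-f\|\le Dt^\alpha$ for all $t\in(0,1]$.

Assumption [A2] is the usual Nikol'skii condition. Its constants need not be known.

Fix an integer $r\ge0$ and let $\mathcal P_r$ be the space of polynomials of degree at most $r$. Divide $[0,1)$ into $m$ blocks $B=[b,b+H)$ of length $H=1/m$, and set $\ell=H/(4r+4)$. In each block we place $r+1$ windows $Q$, with enlargements $Q^+$:
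$$Q=(b+4i\ell,\;b+(4i+1)\ell],\qquad Q^+=[b+4i\ell,\;b+(4i+3)\ell],\qquad i=0,\dots,r.$$
Let $N_Q^X$ and $N_Q^Y$ be the numbers of points of each sample in $Q$. For $y$ in a window $Q=(a,a+\ell]$, put
$$A(y)=y-\max\big(\{a\}\cup\{Y_i:Y_i<y\}\big).$$
Mimicking the formal identity $\int_Qp/g=\int_Qf$, we define $\widehat t_B\in\mathcal P_r$ by the $r+1$ equations
$$n\int_Q\widehat t_B(y)A(y)\,dy=\frac{N_Q^X}{n},\qquad Q\subset B.\tag{3}$$
They have a unique solution by Lemma 7.1. The estimator $\widehat p_m$ equals $\widehat t_B$, clipped to $[0,M^2]$, on each block $B$, and is zero outside $[0,1)$. For $r=0$, the value $\widehat t_B$ is a count of $X_i$'s divided by a multiple of the sum of squared spacings of the $Y_i$'s.

The bias is measured by
$$\mathcal E_m^2=H\sum_Be_B^2,\qquad e_B=\min_{t\in\mathcal P_r}\|p-t\|_B .$$

**Proposition 2.1.** *Assume* [A1]–[A2]. *For $2M\le m\le n$ and every $\mathbb P\in\Pi_n(f,g)$,*
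$$\mathbb E\|\widehat p_m-fg\|^2\le C\Big(\mathcal E_m^2+\frac mn\Big)+C'n^{-2\alpha},$$
*where $C$ depends on $(r,M)$ and $C'$ on $(r,M,\alpha,D)$.*

### 2.2 Selection of the partition

Let $\mathcal M_n$ be the set of powers of two in $[2M,n]$. We set
$$\Delta(m)=\max_{m'\in\mathcal M_n,\,m'\ge m}\Big(\|\widehat p_{m'}-\widehat p_m\|^2-\kappa\frac{m'}n\Big)_+,\qquad \widehat m\in\arg\min_{m\in\mathcal M_n}\Big\{\Delta(m)+\kappa\frac mn\Big\}.$$

**Theorem 2.1.** *Assume* [A1]–[A2] *and $n\ge4M$. There is $\kappa_0=\kappa_0(r,M)$ such that, for $\kappa\ge\kappa_0$ and every $\mathbb P\in\Pi_n(f,g)$,*
$$\mathbb E\|\widehat p_{\widehat m}-fg\|^2\le C\min_{m\in\mathcal M_n}\Big\{\mathcal E_m^2+\kappa\frac mn\Big\}+C'n^{-2\alpha},$$
*where $C$ depends on $(r,M)$ and $C'$ on $(r,M,\alpha,D)$.*

From now on, $\Sigma(s,M)$ denotes either the Hölder ball on $\mathbb R$ with regularity $s>0$, or the Nikol'skii ball with regularity $s>1/2$, as defined in Tsybakov (2009, chapter 1). We write $\lfloor s\rfloor$ for the largest integer smaller than $s$. In both cases,
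$$p\in\Sigma(s,M),\quad r\ge\lfloor s\rfloor\quad\Longrightarrow\quad\mathcal E_m\le Cm^{-s}.\tag{4}$$
For Hölder balls this is Taylor's formula. For Nikol'skii balls, the projection $p_m$ of $p$ on piecewise polynomials satisfies the standard bound $\|p-p_m\|\le Cm^{-s}$. Equivalence of norms on $\mathcal P_r$ then gives $\mathcal E_m\le C\sum_{j\ge0}2^{j/2}\|p_{2^{j+1}m}-p_{2^jm}\|\le Cm^{-s}$.

Hence $\widehat p_{\widehat m}$ attains (2) under every coupling, without knowing $\alpha\in(0,1/2)$ or $s\le r+1$.

## 3 Minimax rate

### 3.1 Main result

For $\alpha\in(0,1]$, let $\mathcal V(\alpha,M)$ be Wiener's class of functions with bounded $1/\alpha$-variation:
$$f\in\mathcal V(\alpha,M)\iff\sum_i|f(x_{i+1})-f(x_i)|^{1/\alpha}\le M^{1/\alpha}\ \text{ for all }x_0<x_1<\cdots.$$
Up to the radius, it contains the $\alpha$-Hölder functions supported in $[0,1]$. It also allows jumps, and it grows when $\alpha$ decreases. Summing over a grid of step $t$ and integrating over the origin of the grid gives
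$$\int\operatorname{osc}(f,[x,x+t])^{1/\alpha}\,dx\le M^{1/\alpha}\,t,\tag{5}$$
where $\operatorname{osc}$ is the supremum minus the infimum. For $\alpha<1/2$ and under [A1], Hölder's inequality turns (5) into [A2] with $D=2M$.

Let $\mathcal F(\alpha,s,M)$ be the set of pairs of densities that satisfy [A1], $f\in\mathcal V(\alpha,M)$ and $fg\in\Sigma(s,M)$. Define
$$\mathcal R_n=\inf_T\ \sup_{(f,g)\in\mathcal F(\alpha,s,M)}\ \sup_{\mathbb P\in\Pi_n(f,g)}\mathbb E\|T-fg\|^2,\qquad L=\log n,\qquad \delta_n=n^{-\alpha}L^{3\alpha-2}.$$

**Theorem 3.1.** *Let $0<\alpha\le1$ and $s>0$, with $s>1/2$ if $\Sigma(s,M)$ is a Nikol'skii ball. There is $M_0(\alpha,s)$ such that, for $M\ge M_0$ and $n$ large enough,*
$$c\big(n^{-2s/(2s+1)}+\delta_n^2\big)\le\mathcal R_n\le C\big(n^{-2s/(2s+1)}+\delta_n^2\big),$$
*where $c,C>0$ depend only on $(\alpha,s,M)$.*

**Nikol'skii regularity of $f$.** Let $\alpha<1/2$, and replace $\mathcal V(\alpha,M)$ by the larger class [A2] with $D=2M$. The minimax risk then lies between the lower bound of Theorem 3.1 and a multiple of (2). The threshold $s/(2s+1)$ and the exponent of $n$ are therefore the same on that class.

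**The value of independence.** The lower bound $n^{-2s/(2s+1)}$ is proved with independent samples, so independence does not change the rate when $\alpha\ge s/(2s+1)$. Below the threshold it changes the exponent. Indeed, if one does not use $nh_o\ge1$ in the proof of Proposition 3.1 of Comte and Duval (2022), that proof bounds the risk of (1) for independent samples by
$$C\big(h^{2s}+h_o^{2\alpha}+(nh)^{-1}+(n^2hh_o)^{-1}\big).$$
If $\alpha<s/(2s+1)$ and $\alpha'>\alpha$ is close enough to $\alpha$, the choice $h^s=h_o^\alpha=n^{-\alpha'}$ makes this $O(n^{-2\alpha'})$.

### 3.2 Lower bound

The term $\delta_n$ is present even if the product is known up to a scalar. Fix a nonzero $C^\infty$ function $\psi$ supported in $(0,1/2)$, with $0\le\psi\le1$.

**Theorem 3.2.** *Let $0<\alpha\le1$, and let $M$ be large enough, depending on $\alpha$ and $\psi$. Among the pairs satisfying* [A1] *and $f\in\mathcal V(\alpha,M)$, consider the hypotheses*

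- *$\mathcal H_0$: $fg=0$ and the samples are independent;*
- *$\mathcal H_1$: $fg=a\delta_n\psi$ for some $a\in[1/3,1]$, and the joint law is in $\Pi_n(f,g)$.*

*Then every sequence of tests $\phi_n$ satisfies*
$$\liminf_{n\to\infty}\Big\{\sup_{\mathcal H_0}\mathbb P(\phi_n=1)+\sup_{\mathcal H_1}\mathbb P(\phi_n=0)\Big\}\ge1 .$$

The construction uses cells of length of order $L/n$. Random levels for $f$ and $g$, with matching moments, make each sample uninformative on its own. The coupling then places the $X_i$'s only in cells that contain no $Y_i$, which removes the joint information.

### 3.3 An extrapolated estimator

Assume that $\alpha<s/(2s+1)$, and set
$$\gamma=1-\alpha(2+1/s)>0,\qquad r=\lfloor s\rfloor,\qquad m=\lceil\delta_n^{-1/s}\rceil .$$
Fix an odd integer $k\ge4/\gamma$, and form $k$ disjoint groups of $\nu=\lfloor n/k\rfloor$ of the $Y_i$'s (here the brackets denote the usual integer part). We describe the construction for one group.

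Spacings record whether intervals are empty. For a Poisson count of mean $G$, this has probability $e^{-G}$. Near the critical scale, we replace $e^{-G}$ by a polynomial that decreases much faster at zero, and we estimate it without bias.

Let $J$ and $J'$ be the smallest integers such that $2^{J\min(\alpha,1-2\alpha)}\ge L^2$ and $2^{J'}L\ge1/\delta_n$. For $-J\le j\le J'$, put
$$\lambda_j=2^jL,\qquad h_j=\lambda_j/\nu,\qquad I_j(x)=[x+h_j,\;x+2h_j).$$
For fixed $x$ these intervals are disjoint. Let $N_j(x)$ be the number of points of the group in $I_j(x)$.

Given $\varepsilon\in(0,1/2]$, define for $|j|\le J$
$$K_j=1+\big\lceil\varepsilon L\max(2^{\alpha j/2},2^{\alpha j})\big\rceil,\qquad\Lambda_j=4M\lambda_j,$$
and let $R_j$ be the polynomial of degree $K_j-1$ such that
$$R_j(\Lambda_j\sin^2\theta)=K_j^{-2}+(1-K_j^{-2})\Big(\frac{\sin K_j\theta}{K_j\sin\theta}\Big)^2.$$
For $j>J$ let $R_j(G)=e^{-G}$. In both cases let $S_j(G)=(1-R_j(G))/G$, extended by continuity at zero.

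These functions of $G$ have unbiased estimators $\widehat R_j(N)$ and $\widehat S_j(N)$ based on a Poisson variable $N$ of mean $G$. For polynomials, replace $G^i$ by $N(N-1)\cdots(N-i+1)$. For $j>J$, take $\widehat R_j(N)=\mathbf 1_{N=0}$ and $\widehat S_j(N)=1/(N+1)$. For a window $Q$ and a bounded function $t$, set
$$\widehat T_Q(t)=\frac1\ell\int_Q\sum_{j=-J}^{J'}\Big(\prod_{-J\le i<j}\widehat R_i(N_i(x))\Big)\,\widehat S_j(N_j(x))\,\Big(\nu\int_{I_j(x)}t\Big)\,dx.\tag{6}$$
In place of (3), let $\widetilde t_B\in\mathcal P_r$ solve
$$\widehat T_Q(\widetilde t_B)=\frac{N_Q^X}{n\ell},\qquad Q\subset B,$$
with $\widetilde t_B=0$ if the system is singular. On $B$, the estimator $\widetilde p$ is the pointwise median of the $k$ polynomials given by the $k$ groups, clipped to $[0,M^2]$. It is zero outside $[0,1)$.

**Theorem 3.3.** *Let $0<\alpha<s/(2s+1)$, and let $\varepsilon$ be small enough, depending on $(\alpha,s)$. For $n$ large enough, uniformly over $(f,g)\in\mathcal F(\alpha,s,M)$ and $\mathbb P\in\Pi_n(f,g)$,*
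$$\mathbb E\|\widetilde p-fg\|^2\le C\delta_n^2,$$
*where $C$ depends on $(\alpha,s,M,\varepsilon)$.*

## 4 Concluding remarks

Overfitting remains effective without independence, provided it is applied to the reciprocal of a density. This connects two questions raised at the end of Comte and Duval (2022), on dependent observations and on the estimation of such a reciprocal. The roles of the samples are reversed: they overfit the smoother factor, whereas we overfit the factor with no regularity.

Our results are one-dimensional and concern compact supports. The logarithmic factor is identified for the classes $\mathcal V(\alpha,M)$. Under [A2] alone, we obtain the threshold and the exponent. The densities in Theorem 3.2 have jumps, so we do not claim that lower bound for Hölder continuous $f$. Lastly, $\widetilde p$ uses the values of $\alpha$ and $s$, and its purpose is to show that the lower bound is sharp.

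## 5 Proofs of section 2

Generic constants are denoted by $C$. The symbols $\mathbb E^*$ and $\mathrm{Var}^*$ refer to the model in which a sample is replaced by a Poisson process with the same mean measure. On each block, $t_B^*\in\mathcal P_r$ satisfies $\|p-t_B^*\|_B=e_B$.

### 5.1 Proof of Proposition 2.1

It suffices to take expectations in the following lemma.

**Lemma 5.1.** *Assume* [A1]–[A2]. *There are a constant $C_0=C_0(r,M)$ and nonnegative variables $V$ and $Z_m$, with $\mathbb EV\le Cn^{1-2\alpha}$ and $\mathbb EZ_m\le C_0$, such that almost surely, for all $2M\le m\le n$,*
$$\|\widehat p_m-p\|^2\le C_0\Big(\mathcal E_m^2+\frac{m+Z_m+V}{n}\Big).$$

*Proof.* **Decomposition.** The $Y_i$'s cut a window $Q=(a,a+\ell]$ into $N_Q^Y+1$ pieces. Their lengths are the $A(Y_i)$ for $Y_i\in Q$, and $A(a+\ell)$. Hence
$$W_Q:=n\int_QA=\frac n2\Big(\sum_{Y_i\in Q}A(Y_i)^2+A(a+\ell)^2\Big)\ge\frac{n\ell^2}{2(N^Y_Q+1)}.\tag{7}$$
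In particular, $N_Q^Y\le2MnH$ implies $W_Q\ge c_0H$, with $c_0=c_0(r,M)>0$. Lemma 7.1, applied to the probability densities $nA\mathbf 1_Q/W_Q$, gives
$$\|\widehat t_B-t_B^*\|_B\le C_r\,e_B+C_r\max_{Q\subset B}\frac1{W_Q}\Big|\frac{N_Q^X}n-n\int_QpA\Big|.$$
We write
$$\frac{N_Q^X}n-n\int_QpA=\Big(\frac{N_Q^X}n-\int_Qf\Big)+\mathfrak R_Q+\mathfrak M_Q,$$
where
$$\mathfrak R_Q=\int_Qf-\sum_{Y_i\in Q}f(Y_i)A(Y_i),\qquad\mathfrak M_Q=\sum_{Y_i\in Q}f(Y_i)A(Y_i)-n\int_QfAg .$$
Let $\bar f_d(y)=d^{-1}\int_{y-d}^yf$ and $V_Q=\sum_{Y_i\in Q}\big(f(Y_i)-\bar f_{A(Y_i)}(Y_i)\big)^2$. Splitting $\int_Qf$ over the pieces and using the Cauchy–Schwarz inequality with (7), we get
$$\mathfrak R_Q^2\le\frac{2W_Q}n\,(V_Q+M^2).$$
Now set
$$\xi_Q=\frac{(N^X_Q-n\int_Qf)^2}{nH},\qquad\zeta_Q=\frac{(N^Y_Q-n\int_Qg)^2}{nH}+nH\,\frac{\mathfrak M_Q^2}{W_Q^2}\mathbf 1_{W_Q\ge c_0H}.$$
If $N_Q^Y\le 2MnH$ for all $Q\subset B$, the preceding bounds give
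$$\int_B(\widehat p_m-p)^2\le C\Big(He_B^2+\frac1n\sum_{Q\subset B}(1+\xi_Q+\zeta_Q+V_Q)\Big).\tag{8}$$
Otherwise some $\zeta_Q$ is at least $nH$, and (8) still holds because its left side is at most $M^4H$. Each random term on the right of (8) depends on one sample only.

**Study of $V_Q$.** Let $h=1/n$. For $d\le h$, Jensen's inequality gives
$$(f(y)-\bar f_d(y))^2\le\Phi(y):=\int_0^h(f(y)-f(y-t))^2\,\frac{dt}t,$$
and $\int\Phi\le D^2h^{2\alpha}/(2\alpha)$. For $d>h$, differentiating $t\mapsto\bar f_t(y)$ gives
$$\bar f_d(y)-\bar f_h(y)=\int_h^d\int_0^t\frac{f(y-t)-f(y-t')}{t^2}\,dt'\,dt .$$
Fix $\beta\in(\alpha,1/2)$. By the Cauchy–Schwarz inequality, and since $t\ge h\vee|t-t'|$,
$$(\bar f_d(y)-\bar f_h(y))^2\le\frac{h^{2\beta-1}}{1-2\beta}\iint_{[y-d,y]^2}\frac{(f(x)-f(x'))^2}{(h\vee|x-x'|)^{1+2\beta}}\,dx\,dx'.$$
The intervals $(Y_i-A(Y_i),Y_i]$ are disjoint. The corresponding double integrals therefore sum to at most
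$$2D^2\int_0^1t^{2\alpha}(h\vee t)^{-1-2\beta}dt\le Ch^{2\alpha-2\beta}.$$
It follows that $\sum_QV_Q\le V:=2\sum_{i=1}^n\Phi(Y_i)+Cn^{1-2\alpha}$. This variable does not depend on $m$, and $\mathbb EV\le Cn^{1-2\alpha}$ because $g\le M$.

**Study of $\xi_Q$ and $\zeta_Q$.** Consider first the Poisson model. The process $A$ is predictable on $Q$, so $\mathfrak M_Q$ is the terminal value of a martingale. Its quadratic variation at $y$ is
$$\sum_{a<Y_i\le y}f(Y_i)^2A(Y_i)^2\le\frac{2M^2}nW(y),\qquad W(y)=n\int_a^yA .$$
Stop it when the continuous process $W$ reaches $w$. The Burkholder–Davis–Gundy inequality gives $\mathbb E^*[\mathfrak M_Q^4\mathbf 1_{W_Q<w}]\le Cw^2/n^2$. Therefore
$$\mathbb E^*\Big[\frac{\mathfrak M_Q^4}{W_Q^4}\mathbf 1_{W_Q\ge c_0H}\Big]\le\sum_{j\ge0}\frac{C(2^{j+1}c_0H)^2}{n^2(2^jc_0H)^4}\le\frac C{(nH)^2}.$$
A Poisson variable of mean $\mu$ has fourth central moment $\mu+3\mu^2$, and $nH\ge1$. Thus $\mathbb E^*\zeta_Q^2$ and $\mathbb E^*\xi_Q^2$ are at most $C_1^2$, with $C_1=C_1(r,M)$.

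The windows have total length $1/4$, and each has length at most $1/(8M)$. They can thus be split into at most $M+1$ families $\mathcal G$, each of total length at most $1/(2M)$. In the Poisson model the $\zeta_Q$ are independent. With $b_m=C_1(r+1)m$, Lemma 7.2 and the inequality $(z-b_m)_+\le z^2/(4b_m)$ give
$$\mathbb E\Big(\sum_{Q\in\mathcal G}\zeta_Q-2b_m\Big)_+\le\frac{C}{b_m}\mathrm{Var}^*\Big(\sum_{Q\in\mathcal G}\zeta_Q\Big)\le C.$$
The same bound holds for the $\xi_Q$. Let $Z_m$ be the sum of all these positive parts. Summing (8) over the blocks proves the lemma. □

### 5.2 Proof of Theorem 2.1

For $m\in\mathcal M_n$, the definitions of $\Delta$ and $\widehat m$ give
$$\|\widehat p_{\widehat m}-\widehat p_m\|^2\le\Delta(m\wedge\widehat m)+\kappa\frac{m\vee\widehat m}n\le2\Big(\Delta(m)+\kappa\frac mn\Big).$$
The partitions are nested, so $\mathcal E_{m'}\le\mathcal E_m$ for $m'\ge m$. Put $Z=\sum_{m\in\mathcal M_n}Z_m$. For $\kappa\ge4C_0$, Lemma 5.1 yields
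$$\Delta(m)\le4C_0\big(\mathcal E_m^2+(Z+V)/n\big).$$
Since $\mathbb EZ\le C\log n\le C'n^{1-2\alpha}$, the triangle inequality and Proposition 2.1 complete the proof. □

## 6 Proofs of section 3

### 6.1 Proof of Theorem 3.2

We begin with the laws of the random levels.

**Lemma 6.1.** *For each integer $d\ge1$ there is a constant $C_d$ with the following property. For every integer $K\ge2$, there are finitely supported probability measures $\mu_0,\mu_1$ on pairs $(u,v)\in[0,C_dK^2]\times[0,1]$ such that:*

1. *$uv=0$ under $\mu_0$, and $uv=1$ under $\mu_1$;*
2. *the moments of $v$ agree up to order $K$, and those of $u$ agree up to order $d$;*
3. *the common mean of $u$ is at most $C_d$.*

*Proof.* Put $\eta=K^{-2}$. Let $\mathcal L_0,\dots,\mathcal L_K$ be the Lagrange basis at the nodes $v_i=i^2\eta$. For $0\le x\le\eta$ and $i\ge1$,
$$|\mathcal L_i(x)|\le\frac{x}{\eta i^2}\prod_{1\le j\le K,\,j\ne i}\frac{j^2}{|i^2-j^2|}=\frac{x}{\eta i^2}\,\frac{2\,(K!)^2}{(K-i)!\,(K+i)!}\le\frac{2x}{\eta i^2}.$$
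Let $\tau\in(0,1/4]$, let $\sigma$ be the uniform law on $\{\tau\eta/j:1\le j\le d+1\}$, and set $c_i=\int\mathcal L_i\,d\sigma$. Then $\sum_{i\ge1}|c_i|\le4\tau$. Since $\sum_{i\ge0}c_i=1$, we also have $|c_0-1|\le4\tau$.

We give $v$ the following laws, under $\mu_1$ and $\mu_0$ respectively:
$$\eta\Big(\sigma+\sum_{i\ge1}c_i^-\boldsymbol\delta_{v_i}\Big)+b\,\boldsymbol\delta_1,\qquad\eta\Big(c_0\boldsymbol\delta_0+\sum_{i\ge1}c_i^+\boldsymbol\delta_{v_i}\Big)+b\,\boldsymbol\delta_1 .$$
Here $\boldsymbol\delta_x$ is a Dirac mass and $b=1-\eta(1+\sum_{i\ge1}c_i^-)\in[1/2,1]$. By Lagrange's formula, these two measures agree on polynomials of degree at most $K$. In particular both have mass one.

Under $\mu_1$, set $u=1/v$. For $1\le l\le d$,
$$m_l:=\frac1\eta\int(\tau\eta u)^l\,d\mu_1=\frac1{d+1}\sum_{j=1}^{d+1}j^l+\sum_{i\ge1}c_i^-\Big(\frac\tau{i^2}\Big)^l+b\,\tau^l\eta^{l-1},$$
and the last two terms sum to at most $2\tau$. Put $m_0=c_0$, and consider the Vandermonde system
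$$\sum_{j=1}^{d+1}w_jj^l=m_l,\qquad0\le l\le d .$$
Each entry of its right side is within $4\tau$ of the one given by $w_j=1/(d+1)$. For $\tau$ small enough, depending only on $d$, the solution is therefore positive.

Under $\mu_0$, set $u=0$ when $v>0$, and split the atom $\{v=0\}$ into masses $\eta w_j$ at $u=j/(\tau\eta)$. Properties 1 and 2 then hold. Moreover $u\le(d+1)K^2/\tau$, and the mean of $u$ is $m_1/\tau\le(d+2)/\tau$. □

**The densities.** Let $n$ be large, $d=\lceil4/\alpha\rceil$ and $K=\lceil5L\rceil$. Divide $[0,1/2)$ into cells $c$ of equal length $h$, chosen so that
$$\lambda:=2nh\in[\alpha L/4,\;\alpha L/2].$$
Fix a $C^\infty$ density $\varphi$ supported in $(1/2,3/4)$. Under the prior with index $\vartheta\in\{0,1\}$, draw the pairs $(u_c,v_c)$ independently from $\mu_\vartheta$, and set
$$f^\circ=\varphi+\delta_n\psi\sum_cu_c\mathbf 1_c,\qquad g^\circ=4\cdot\mathbf 1_{[3/4,1]}+\sum_cv_c\mathbf 1_c,\qquad f=\frac{f^\circ}{\int f^\circ},\qquad g=\frac{g^\circ}{\int g^\circ}.$$
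Since $\delta_nK^2\to0$, we have $1\le\int f^\circ\le2$ and $1\le\int g^\circ\le3/2$. Thus [A1] holds for large $M$, and $fg=\vartheta a\delta_n\psi$ with $a\in[1/3,1]$.

By Chebyshev's inequality, the event $\{h\sum_cu_c\le C_d\}$ has probability $1-O(hK^2)=1-o(1)$ under both priors. We check that $f\in\mathcal V(\alpha,M)$ on this event. Put $q=1/\alpha$. The function $\delta_nu_c\psi\mathbf 1_c$ has total variation at most $C\delta_nu_c$, and an increment of $f^\circ-\varphi$ involves at most two such functions. The sum of the $q$-th powers of the increments of $f^\circ-\varphi$ along any partition is therefore at most
$$C\delta_n^q\sum_cu_c^q\le C\,\delta_n^q\,\frac{K^{2q-2}}{h}\le C\,\frac{L^{3-2q}}n\,L^{2q-2}\,\frac nL=C.$$
This proves the claim for $M$ large enough.

**The coupling.** Given the levels, we construct Poisson processes with intensities $2nf^\circ$ and $2ng^\circ$. Their counts $N_c$ and $N_c'$ in a cell must have means $a_cu_c$ and $\lambda v_c$, where $a_c=2n\delta_n\int_c\psi$. For large $n$,
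$$a_cu_c\le\lambda\delta_nC_dK^2\le n^{-\alpha/2}\le e^{-\lambda}.$$
Hence $\mathbb P(N_c\ge1)+\mathbb P(N'_c\ge1)\le1$, and the counts can be coupled so that $N_cN_c'=0$. Writing $\pi_j(x)=e^{-x}x^j/j!$, we take
$$\mathbb P\big((N_c,N'_c)=(j,0)\big)=\pi_j(a_cu_c),\qquad\mathbb P\big((N_c,N'_c)=(0,j)\big)=\pi_j(\lambda v_c),\qquad j\ge1,\tag{9}$$
with the remaining mass at $(0,0)$.

Different cells are independent. Given the counts, the points are placed independently, with densities proportional to $\psi\mathbf 1_c$ and $\mathbf 1_c$ respectively. On $[1/2,1]$ we use independent Poisson processes.

Finally, we order each process at random and keep its first $n$ points, adding fresh independent draws from $f$ or $g$ if there are too few. The resulting law belongs to $\Pi_n(f,g)$, and fresh draws are needed with probability $O(1/n)$. When $\vartheta=0$, one of the two means vanishes in each cell, so the samples are independent.

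**Distance between the mixtures.** We have $\pi_j(x)=\sum_{l\ge j}(-1)^{l-j}\binom lj x^l/l!$. So if two laws $\sigma_0,\sigma_1$ on $[0,x_*]$ have the same moments up to order $l_*$, then
$$\sum_j\Big|\int\pi_j\,d(\sigma_0-\sigma_1)\Big|\le\sum_{l>l_*}\frac{(2x_*)^l}{l!}.$$
Each probability in (9) involves only one of $u_c$ and $v_c$, so no mixed moment appears. The total variation distance between the two mixture laws of $(N_c,N_c')$ is thus at most
$$\sum_{l>d}\frac{(2n^{-\alpha/2})^l}{l!}+\sum_{l>K}\frac{(2\lambda)^l}{l!}\le e^2n^{-\alpha d/2}+e^{2e\lambda-K}\le\frac{9}{n^2}.$$
There are at most $n$ cells, and they are independent under both mixtures. Given the cell counts, the law of the two processes does not depend on the levels. The two mixture laws of the data are therefore at total variation distance $O(1/n)$. Since prior $\vartheta$ gives mass $1-o(1)$ to $\mathcal H_\vartheta$, the theorem follows. □

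### 6.2 Proof of Theorem 3.3

Throughout, $n$ is large, and all bounds are uniform over $\mathcal F(\alpha,s,M)$. The choices of section 3.3 give
$$2^J=L^{O(1)},\qquad J<J'=O(L),\qquad\lambda_{J'}\le2/\delta_n,\qquad nH\delta_n^2=n^{\gamma+o(1)}.\tag{10}$$
In particular $h_{J'}\le\ell$, so that $I_j(x)\subset Q^+$ for $x\in Q$.

**Lemma 6.2.** *Put $\eta_j=56MK_j^{-2}$ for $|j|\le J$, and $\eta_j=1/\lambda_j$ for $j>J$. Let $N$ be a Poisson variable with mean $G\in[0,M\lambda_j]$.*

*(a) We have $0<R_j(G)\le1$ and $R_j(G)\le\eta_j\lambda_jS_j(G)$.*

*(b) If $\varepsilon$ is small enough, there are numbers $\Gamma_j\ge1$, not depending on $G$, such that*
$$\mathbb E\widehat R_j(N)^2\le\Gamma_jR_j(G),\qquad\mathbb E\widehat S_j(N)^2\le\frac{3\Gamma_j}{1+G^2},\qquad\prod_j\Gamma_j\le n^{\gamma/4}.$$

*Proof.* For $j>J$, part (a) is the inequality $e^G\ge1+G$. The moment bounds hold with $\Gamma_j=1$, because $\mathbb E(N+1)^{-2}\le\min(1,2/G^2)$.

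Let $|j|\le J$, and drop the index. For $\theta\in[0,\pi/2]$, put $z=K^2\sin^2\theta$ and $F=\sin^2(K\theta)/z$. Fejér's identity reads
$$1-F=\frac2{K^2}\sum_{a,b=1}^K\sin^2((a-b)\theta),$$
and $\sum_{a,b}(a-b)^2=K^2(K^2-1)/6$. Hence $1-F\le z/3$ for all $\theta$.

If $K\theta\le\pi/2$, the bound $|\sin x|\ge2|x|/\pi$ and $K\ge2$ give $1-F\ge z/\pi^2$. If $K\theta>\pi/2$, then $z\ge2$ and $F\le1/2$. In both cases $1-R\ge\frac3{40}\min(z,2)$. We also have $zR\le\min(z,2)$. Thus $zR\le14(1-R)$, which gives (a) since $z=K^2G/\Lambda$.

The polynomials $R$ and $\Lambda S/K^2$ are bounded by one on $[0,\Lambda]$, and $R\ge K^{-2}$. By Lemma 7.3 and (10), the moment bounds in (b) hold with $\Gamma_j=L^{O(1)}\Theta(K_j,\Lambda_j)$.

For $j\ge0$, the first bound in Lemma 7.3 gives $\log\Theta(K_j,\Lambda_j)\le C(1+\varepsilon^2L2^{(2\alpha-1)j})$. For $j<0$ we have $K_j/\Lambda_j\le2^{|j|}$, and the second bound gives $\log\Theta(K_j,\Lambda_j)\le C|j|(1+\varepsilon L2^{-\alpha|j|/2})$. Since $0<\alpha<1/2$ and $J=O(\log L)$,
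$$\sum_j\log\Gamma_j\le C(\alpha)\,\varepsilon L+O\big((\log L)^2\big).$$
This is at most $\gamma L/4$ for small $\varepsilon$ and large $n$. □

Fix one group and work first in the Poisson model. Put
$$G_j(x)=\nu\int_{I_j(x)}g,\qquad\rho_j(x)=\prod_{-J\le i<j}R_i(G_i(x)),\qquad\omega(x)=\sum_{j=-J}^{J'}\rho_j(x)S_j(G_j(x))\lambda_j .$$
For fixed $x$ the counts $N_j(x)$ are independent, so
$$T_Q(t):=\mathbb E^*\widehat T_Q(t)=\frac1\ell\int_Q\sum_j\rho_j(x)S_j(G_j(x))\Big(\nu\int_{I_j(x)}t\Big)dx.$$
This is the integral of $t$ against a positive measure on $Q^+$, of mass $\omega_Q=\ell^{-1}\int_Q\omega$.

By telescoping, $\sum_j\rho_jS_jG_j=1-\rho_{J'+1}$. By Lemma 6.2(a), $\rho_{j+1}\le\eta_j\omega$. Since $G_j\le M\lambda_j$ and $\eta_{J'}\le\delta_n\le1$, we obtain, with the convention $\eta_{-J-1}=M+1$,
$$\omega\ge\frac1{M+1},\qquad\rho_j\le\eta_{j-1}\,\omega\quad(-J\le j\le J'+1).\tag{11}$$

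**Study of the bias.** Let $o_j(x)=\operatorname{osc}(f,[x,x+2h_j])$. Since $p=fg$ and $S_jG_j\le1$, the telescoping identity gives
$$\Big|\sum_j\rho_jS_j\,\nu\int_{I_j(x)}p-f(x)\Big|\le\sum_j\rho_j(x)o_j(x)+M\delta_n\,\omega(x).$$
Put $b_Q=\omega_Q^{-1}|T_Q(p)-\ell^{-1}\int_Qf|$. Hölder's inequality, $\rho_j\le1$ and (11) yield
$$b_Q\le C\sum_j\eta_{j-1}^{1-\alpha}\Big(\frac1\ell\int_Qo_j^{1/\alpha}\Big)^\alpha+M\delta_n .$$
We take the quadratic mean over all windows. For each term of the sum, this is at most the mean of order $1/\alpha\ge2$, which is controlled by (5). Hence
$$\Big(H\sum_Qb_Q^2\Big)^{1/2}\le C\sum_j\eta_{j-1}^{1-\alpha}h_j^\alpha+C\delta_n .$$
The sum on the right is at most
$$C\Big(\frac Ln\Big)^\alpha\Big[2^{-J\alpha}+L^{-2(1-\alpha)}\Big(\sum_{j<0}2^{\alpha^2j}+\sum_{j\ge0}2^{-\alpha(1-2\alpha)j}\Big)+\sum_{j>J}2^{-(1-2\alpha)j}\Big].$$
By the choice of $J$, the first and last terms in the bracket are $O(L^{-2})$. Therefore
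$$H\sum_Qb_Q^2\le C\delta_n^2.\tag{12}$$

**Study of the variance.** Let $U_j(x)$ be the $j$-th summand in (6). It depends only on the points in $[x,x+2h_j]$, so
$$\mathrm{Var}^*\Big(\frac1\ell\int_QU_j\Big)\le\frac{4h_j}{\ell^2}\int_Q\mathbb E^*U_j^2 .$$
By Lemma 6.2(b),
$$\mathbb E^*U_j(x)^2\le3n^{\gamma/4}\rho_j(x)\,\frac{\big(\nu\int_{I_j(x)}t\big)^2}{1+G_j(x)^2}.$$
The last fraction is at most $M^2$ when $t=p$, and at most $4\delta_n^{-2}\|t\|_B^2$ for any $t$. Moreover (11) gives $\lambda_j\rho_j\le L^{O(1)}\omega$. There are $O(L)$ scales. By Minkowski's inequality, $\mathrm{Var}^*\widehat T_Q(t)$ is thus at most $n^{\gamma/4+o(1)}\omega_Q/(nH)$ times the bound on that fraction. With (10) and (11), we conclude that
$$\mathrm{Var}^*\widehat T_Q(p)\le n^{-\gamma/2}\delta_n^2\,\omega_Q^2,\qquad\mathrm{Var}^*\widehat T_Q(t)\le n^{-\gamma/2}\|t\|_B^2\,\omega_Q^2.\tag{13}$$
These statistics use only the points in $B$, and $\int_Bg\le1/2$. By Lemma 7.2, the bounds (13) hold in the original model, up to a constant, for the second moments of $\widehat T_Q-T_Q$.

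**Conclusion.** Call a group good for $B$ if
$$|\widehat T_Q(t)-T_Q(t)|\le\frac{\omega_Q\|t\|_B}{2C_r}\qquad\text{for all }t\in\mathcal P_r\text{ and }Q\subset B .$$
Apply (13) and Chebyshev's inequality to the basis $((y-b)/H)^i$, $0\le i\le r$. This shows that a group fails to be good with probability at most $Cn^{-\gamma/2}$.

For a good group, Lemma 7.1 gives $\|t\|_B\le2C_r\max_Q|\widehat T_Q(t)|/\omega_Q$ on $\mathcal P_r$, so the system is invertible. We apply this inequality to $\widetilde t_B-t_B^*$, using
$$\widehat T_Q(\widetilde t_B-t^*_B)=\Big(\frac{N_Q^X}{n\ell}-\frac1\ell\int_Qf\Big)+\Big(\frac1\ell\int_Qf-T_Q(p)\Big)+\big(T_Q(p)-\widehat T_Q(p)\big)+\widehat T_Q(p-t_B^*).$$
Each term involves at most one sample. The first has second moment at most $M/(n\ell)\le\delta_n^2$. The second has absolute value $\omega_Qb_Q$. The last two are controlled by (13) and $|T_Q(p-t_B^*)|\le\omega_Qe_B$. Under every coupling, therefore,
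$$\mathbb E\big[\|\widetilde t_B-p\|_B^2\,\mathbf 1_{\rm good}\big]\le C\Big(\delta_n^2+e_B^2+\sum_{Q\subset B}b_Q^2\Big).\tag{14}$$

Whether a group is good depends only on its own $Y_i$'s, so these events are independent. The probability that more than half of the groups fail is at most $Cn^{-k\gamma/4}\le C/n$. Outside this event, the median lies at each point between two values given by good groups. Its squared error is then at most the sum of the squared errors of the good groups. Summing (14) over the blocks and using (4) and (12), we get
$$\mathbb E\|\widetilde p-p\|^2\le C\big(\delta_n^2+\mathcal E_m^2+1/n\big)\le C\delta_n^2.\qquad\square$$

### 6.3 Proof of Theorem 3.1

If $\alpha<s/(2s+1)$, the upper bound is Theorem 3.3. Otherwise $f\in\mathcal V(s/(2s+1),M)$, so [A2] holds with exponent $s/(2s+1)$. We then apply Proposition 2.1 and (4), with $m$ of order $n^{1/(2s+1)}$.

For large $n$, both hypotheses of Theorem 3.2 lie in $\mathcal F(\alpha,s,M)$. Given an estimator $T$, reject $\mathcal H_0$ when $\|T\|\ge\delta_n\|\psi\|/6$. A wrong decision implies $\|T-fg\|\ge\delta_n\|\psi\|/6$. Hence $\mathcal R_n\ge c\delta_n^2$.

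The remaining bound is classical. Take independent samples, and fix a $C^\infty$ density $f$ supported in $[0,1]$ and equal to one on $[1/3,2/3]$. Let $\chi\ne0$ be $C^\infty$, supported in $(0,1)$, with integral zero. Put
$$g=\mathbf 1_{[0,1]}+c\,m^{-s}\sum_{i=m}^{2m-1}\vartheta_i\,\chi(3m\,\cdot-i),\qquad\vartheta_i\in\{0,1\}.$$
Then $fg=f+g-\mathbf 1_{[0,1]}$, and these pairs lie in $\mathcal F(\alpha,s,M)$ for $M\ge M_0$. Changing one $\vartheta_i$ moves $fg$ by a constant times $m^{-2s-1}$ in squared norm, at a Kullback–Leibler divergence of at most $Cc^2nm^{-2s-1}$. For small $c$ and $m$ of order $n^{1/(2s+1)}$, Assouad's lemma (Tsybakov (2009), Theorem 2.12) gives $\mathcal R_n\ge c'n^{-2s/(2s+1)}$. □

## 7 Appendix

The following facts are elementary or classical. We prove them in the form used above.

**Lemma 7.1.** *For each window $Q\subset B$, let $\mu_Q$ be a probability measure on $Q^+$. With $C_r=(r+1)(4r+4)^r$, every $t\in\mathcal P_r$ satisfies $\|t\|_B\le C_r\max_{Q\subset B}|\int t\,d\mu_Q|$.*

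*Proof.* Each integral is a value of $t$ at a point of $Q^+$. These $r+1$ points are at least $\ell$ apart, and Lagrange's formula gives the bound. □

**Lemma 7.2.** *Consider a $\nu$-sample with density $g$ and a set $I$ with $q=\int_Ig\le1/2$. Every nonnegative function $\Psi$ of the configuration of points in $I$ satisfies $\mathbb E\Psi\le C\,\mathbb E^*\Psi$, where $C$ is an absolute constant.*

*Proof.* Given that $I$ contains $j$ points, the configuration has the same law in both models. For $j\le\nu$, the ratio of the binomial to the Poisson probability of this count is $\pi_{\nu-j}(\nu(1-q))/\pi_\nu(\nu)$. By Stirling's formula, the numerator is at most $C\nu^{-1/2}$ and the denominator is at least $c\nu^{-1/2}$. □

**Lemma 7.3.** *Let $P$ be a real polynomial of degree at most $K$, bounded by one on $[0,\Lambda]$. Let $N$ be Poisson with mean $G\le\Lambda/4$. The unbiased estimator of $P(G)$ satisfies*
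$$\mathbb E\widehat P(N)^2\le\Theta(K,\Lambda):=\min\Big\{2e^{128K^2/\Lambda},\ \big(1+6\sqrt{K/\Lambda}\big)^{4K}\Big\}.$$

*Proof.* Expanding $\mathbb E[(1+a)^N(1+b)^N]=e^{(a+b+ab)G}$ in powers of $a$ and $b$ gives
$$\mathbb E\widehat P(N)^2=\sum_i\frac{G^i}{i!}P^{(i)}(G)^2=\mathbb E\,|P(G+\sqrt G\,Z)|^2,$$
where $Z$ is a standard complex Gaussian variable, so that $|Z|^2$ is exponential with mean one.

The polynomial $x\mapsto P(\Lambda x^2)$ has degree at most $2K$ and is bounded by one on $[-1,1]$. Bernstein's growth inequality (DeVore and Lorentz (1993), chapter 4) gives, for complex $x$,
$$|P(\Lambda x^2)|\le\varrho(x)^{2K},\qquad\varrho(x)=\max_\pm\big|\sqrt{1-x^2}\pm\mathrm ix\big| .$$
We take square roots with nonnegative real part, so that $|\sqrt w-\sqrt{w_0}|\le|w-w_0|/\sqrt{w_0}$ for $w_0>0$.

Let $x_0=\sqrt{G/\Lambda}\le1/2$. Then $\varrho(x)\le1+4|x-x_0|$. For $|x-x_0|\le1$ this follows from the square root inequality, and otherwise from $\varrho(x)\le1+2|x|$. For $x=\sqrt{(G+\sqrt GZ)/\Lambda}$, the square root inequality also gives $|x-x_0|\le|Z|/\sqrt\Lambda$. Therefore
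$$\mathbb E\widehat P(N)^2\le\mathbb E\big(1+4|Z|/\sqrt\Lambda\big)^{4K}.$$
The first bound follows from $16K|Z|/\sqrt\Lambda\le|Z|^2/2+128K^2/\Lambda$. The second follows from Minkowski's inequality and $\mathbb E|Z|^{4K}=(2K)!\le(2K)^{2K}$. □
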